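# A short correctness proof for perfect simulation of a noisily observed point process

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Lund and Thönnes gave a dominated coupling from the past algorithm for the posterior distribution of a point pattern observed with noise in a bounded window. We give a short, self-contained proof that it stops almost surely and returns an exact sample. As in their setting, the prior has a bounded conditional intensity which does not increase when points are added. The proof compares the algorithm with a target chain started at an exponentially distributed time in the past, whose initial points die out. It needs neither the funnelling property nor any recurrence or convergence theorem for Markov processes. It also covers both optimizations of the algorithm.

*Some key words:* Dominated coupling from the past; Noise; Perfect simulation; Point process; Spatial birth-and-death process.

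## 1. INTRODUCTION

A map of trees extracted from an aerial photograph omits some trees, misplaces others and contains some that do not exist. Lund & Rudemo (2000) derived a likelihood for such data. Lund & Thönnes (2000, Theorem 1) showed that the resulting posterior can be sampled exactly by dominated coupling from the past, the extension of the method of Propp & Wilson (1996) due to Kendall (1998) and Kendall & Møller (2000). Our subject is the proof of that theorem.

The original proof follows Cai & Kendall (2002). It shows that the bounding processes sandwich the target chain, and that bounds started at different times are nested, a property known as funnelling. It then quotes two ergodic properties: the dominating process returns to the empty pattern, and the target chain converges in distribution to the posterior. The second carries the real weight, since it alone connects the output with the posterior; for conditions ensuring it the reader is sent to Preston (1975). Other treatments have a similar step. Theorem 2.1 of Kendall & Møller (2000) takes convergence of the target chain as a hypothesis. Huber (2012) appeals to Harris recurrence. The finite-volume construction of Fernández et al. (2001, §3.3) uses renewals at the empty state and uniqueness of the invariant law.

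This step can be avoided. Start the target chain in any pattern, whether or not it lies below the dominating process, and give the initial points lifetimes of their own. Once they have died, the chain does lie below the dominating process. If it was started early enough, it therefore ends at the output of the algorithm. Now draw the initial pattern from the posterior and let the running time be exponential. A single linear equation shows that the final pattern has the posterior distribution too.

The individual devices are known. Comparison with a chain in equilibrium is the basic idea of Propp & Wilson (1996); see also Huber (2017). The Poisson construction with separate lifetimes for the initial points is that of Fernández et al. (2001, §3.1) and Ferrari et al. (2002, §3.2), and Wilson (2000) also lets unknown initial points die out. Testing invariance at an exponential time is the usual resolvent method (Ethier & Kurtz, 1986). Our contribution is to combine them so that no ergodic theory is left to prove or to quote. Beyond elementary properties of Poisson processes and exponential variables, we use only Fatou's lemma, bounded convergence and Kolmogorov's zero-one law.

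Section 2 fixes the model. Section 3 describes the algorithm and proves the theorem, and Section 4 treats the optimized versions. Section 5 discusses the scope of the argument.

## 2. THE POSTERIOR DISTRIBUTION

### 2·1 *The model*

Let $A$ be a bounded Borel subset of the plane, in which points $y_1,\dots,y_n$ are observed. Each true point $\xi$ survives with probability $p$, is then moved according to a Gaussian density $k(\cdot\mid\xi)$, and is lost if it leaves $A$. A Poisson process of false points with intensity $\alpha>0$ is added. A true point thus goes unobserved with probability

$$l(\xi)=1-p+p\int_{A^c}k(y\mid\xi)\,dy .$$

We write $x+u$ and $x-u$ for the pattern $x$ with the point $u$ added or removed, and $|x|$ for the number of points in $x$. The prior has a density $f_0$ with respect to the unit rate Poisson process on $A$. We assume that $f_0(x+\xi)=\lambda(x,\xi)f_0(x)$, where $\lambda$ is measurable and, for a constant $0<\lambda^*<\infty$,

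$$0\le\lambda(z,\xi)\le\lambda(x,\xi)\le\lambda^*\qquad(x\subseteq z).$$

This includes the Poisson, Strauss and logistic priors of Lund & Thönnes. Each of these has $\lambda(x,\xi)=\beta\prod_{\eta\in x}H(\|\xi-\eta\|)$ with $0\le H\le1$.

The target $\pi$ is the joint posterior of the true pattern and its matching to the observations, given by equations (1) and (2) of Lund & Thönnes. Up to a constant, its density is $f_0$ multiplied by $l(\xi)$ for each unmatched point $\xi$, and by $p\,k(y_j\mid\xi)/\alpha$ for each point $\xi$ matched to $y_j$. The reference measure for the matchings is counting measure.

### 2·2 *Labelled patterns*

Give a point the label $j$ if it is matched to $y_j$, and the label $0$ if it is unmatched. From now on a point is a pair $u=(\xi,j)$ in $E=A\times\{0,\dots,n\}$, and $f_0$ and $\lambda$ ignore the labels. A finite pattern is *admissible* if no positive label occurs twice. Let $\mathcal X$ be the set of admissible patterns.

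Define a finite measure $\nu$ on $E$ by

$$\nu(d\xi\times\{0\})=\lambda^*l(\xi)\,d\xi,\qquad \nu(d\xi\times\{j\})=\lambda^*p\alpha^{-1}k(y_j\mid\xi)\,d\xi\quad(j\ge1).$$

Put $f(x)=(\lambda^*)^{-|x|}f_0(x)1_{\mathcal X}(x)$. Then, for a normalizing constant $c$ and every measurable $g\ge0$,

$$\int g\,d\pi=c\sum_{m\ge0}\frac1{m!}\int_{E^m}(gf)(\{u_1,\dots,u_m\})\,\nu(du_1)\cdots\nu(du_m).\tag{1}$$

For any finite pattern $x$ and $u=(\xi,j)$, let $a(x,u)=0$ if $j$ is a positive label already present in $x$. Otherwise let $a(x,u)=\lambda(x,\xi)/\lambda^*$. Thus $0\le a\le1$, $a$ is nonincreasing in $x$, and $f(x+u)=a(x,u)f(x)$.

For measurable $\phi\ge0$ it follows that

$$\int\sum_{u\in x}\phi(x-u,u)\,\pi(dx)=\iint\phi(x,u)\,a(x,u)\,\nu(du)\,\pi(dx).\tag{2}$$

To see this, expand the left side by (1). By symmetry, the sum over $u$ in the $m$th term may be replaced by $m$ times its summand for $u=u_m$. Now use $m/m!=1/(m-1)!$ and $f(x+u)=a(x,u)f(x)$. Identity (2) is the formula of Georgii (1976) and Nguyen & Zessin (1979).

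## 3. PERFECT SIMULATION

### 3·1 *The dominating process*

Points are *proposed* according to a Poisson process on $\mathbb R\times E$ with intensity $dt\,\nu(du)$. Each proposal carries a mark $M$, uniform on $(0,1)$, and a unit exponential lifetime, all independent. Let $D_t$ consist of the proposals alive at time $t$; it need not be admissible.

This is the stationary marked dominating process of Lund & Thönnes. They generate it backwards from time $0$, but only its law matters here. The number $|D_t|$ is Poisson with mean $\nu(E)$, and a bounded time interval contains only finitely many births and deaths.

### 3·2 *The target chain*

Fix $x\in\mathcal X$. Give its points unit exponential lifetimes, independent of each other and of the proposals, and let $R_x$ be the largest, with $R_\emptyset=0$.

For $T>0$, the chain $X=X^{x,T}$ starts in $x$ at time $-T$. Each initial point is removed when its lifetime, counted from $-T$, runs out. A later proposal $(u,M)$ is accepted if $M\le a(X,u)$, where $X$ is the current pattern. It then stays until it dies in $D$. Since $M>0$, the chain remains admissible.

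At the start and after each jump, given the past, the points of $X$ have independent unit exponential residual lifetimes, independent of future proposals. Hence $X$ is the Markov jump process with birth rate $a(X,u)\nu(du)$ and unit death rate per point, run for time $T$.

**LEMMA 1.** *Let $B\subseteq\mathcal X$ be measurable, and let $T$ be exponential with rate $\varepsilon>0$, independent of everything else. Then $h_\varepsilon(x)=\operatorname{pr}(X_0^{x,T}\in B)$ satisfies $\int h_\varepsilon\,d\pi=\pi(B)$.*

*Proof.* Write $h=h_\varepsilon$, and put $h=0$ outside $\mathcal X$. The first thing to happen to the chain is the expiry of $T$, a birth or a death. Conditioning on it and using lack of memory gives

$$\Big\{\varepsilon+\int a(x,u)\,\nu(du)+|x|\Big\}h(x)=\varepsilon1_B(x)+\int h(x+u)\,a(x,u)\,\nu(du)+\sum_{u\in x}h(x-u).$$

Integrate with respect to $\pi$. By (2) with $\phi(x,u)=h(x)$, the second term on the left matches the third on the right. By (2) with $\phi(x,u)=h(x+u)$, the third term on the left matches the second on the right. These four integrals are at most $\nu(E)$, so they cancel and leave $\varepsilon\int h\,d\pi=\varepsilon\pi(B)$. □

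### 3·3 *The lower and upper processes*

A *run from $-S$* starts with $L_{-S}=\emptyset$ and $U_{-S}=D_{-S}$ and follows the events of $D$ up to time $0$. A point which dies in $D$ is removed from both patterns. A proposal $(u,M)$ is

- added to both $L$ and $U$ if $M\le a(U,u)$;
- otherwise added to $U$ alone if $M\le a(L,u)$;
- otherwise discarded.

These are the minimal and maximal processes of Lund & Thönnes (2000, §5·3). The run *succeeds* if $L_0=U_0$.

**LEMMA 2.** *If the run from $-S$ succeeds, then $X_0^{x,T}=L_0$ for every $T>S+R_x$.*

*Proof.* The initial points of $X=X^{x,T}$ have died by time $-S$. Its remaining points are living proposals, so $L\subseteq X\subseteq U$ at that time. Deaths preserve these inclusions. So do proposals, because

$$a(U,u)\le a(X,u)\le a(L,u):\tag{3}$$

a point accepted by $L$ is accepted by $X$, and a point accepted by $X$ is accepted by $U$. Hence $L_0\subseteq X_0\subseteq U_0=L_0$. □

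### 3·4 *The algorithm*

Fix positive numbers $S_1<S_2<\cdots$ tending to infinity; Lund & Thönnes double at each step. Using one realization of the marked process $D$, perform runs from $-S_1,-S_2,\dots$ until one succeeds. Let $-\tau$ be the starting time of that run, and return its final pattern $W=L_0$.

**THEOREM 1** (Lund & Thönnes, 2000). *Under the assumptions of Section 2·1, $\tau$ is almost surely finite and $W$ has distribution $\pi$.*

*Proof.* If $D_{-S}=\emptyset$, then $L$ and $U$ start equal and take identical steps, so the run from $-S$ succeeds. Let $F$ be the event that $D_{-S_i}=\emptyset$ for infinitely many $i$. By stationarity and Fatou's lemma,

$$\operatorname{pr}(F)\ge\operatorname{pr}(D_0=\emptyset)>0 .$$

The pattern $D_{-S}$ depends only on proposals made up to time $-S$, with their lifetimes. Thus $F$ is a tail event for the independent batches of proposals made in $(-1,0],(-2,-1],\dots$. The zero-one law gives $\operatorname{pr}(F)=1$, so $\tau<\infty$ almost surely.

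Now take $B$ and $T$ as in Lemma 1. By Lemma 2, for each $x\in\mathcal X$,

$$|h_\varepsilon(x)-\operatorname{pr}(W\in B)|\le\operatorname{pr}(T\le\tau+R_x)=E\{1-e^{-\varepsilon(\tau+R_x)}\},$$

which tends to $0$ as $\varepsilon\to0$. Lemma 1 and bounded convergence give

$$\pi(B)=\lim_{\varepsilon\to0}\int h_\varepsilon\,d\pi=\operatorname{pr}(W\in B).\qquad\square$$

## 4. THE OPTIMIZED ALGORITHM

### 4·1 *Two modifications*

Lund & Thönnes (2000, §6) propose two ways of reaching coalescence sooner.

The first is a *sharper bound*. In the first test of Section 3·3, $a(U,u)$ is replaced by

$$b(U,u)=\min\{a(x,u):x\subseteq U,\ x\in\mathcal X\}.$$

This is zero if $u$ has a positive label already present in $U$. Otherwise it is their improved bound on the conditional intensity, divided by $\lambda^*$.

The second is to use *synchronized deaths*. Take unit rate Poisson processes $P_1,\dots,P_n$ on $\mathbb R$, independent of each other and of the proposals. A proposal with label $j\ge1$ now dies at the next event of $P_j$. Proposals with label $0$ keep their own lifetimes.

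### 4·2 *Correctness*

**THEOREM 2.** *Theorem 1 remains true with either modification, or with both.*

*Proof.* The sharper bound does not affect Lemma 1. In Lemma 2, $X$ is an admissible subset of $U$, so (3) holds with $b(U,u)$ on the left. Since $a$ is nonincreasing, $b(x,u)=a(x,u)$ for admissible $x$. Hence $L$ and $U$, when both start empty, still take identical steps and remain admissible.

With synchronized deaths, let the initial points of $X^{x,T}$ keep their separate lifetimes. Lemma 2 is unchanged, since it does not involve the law of the death times. As $X$ is admissible, no two of its current points wait for the same $P_j$. Their residual lifetimes are therefore still independent unit exponentials, so $X$ has the same law as before and Lemma 1 holds.

For termination, include the events of the $P_j$ in the independent batches. The process $D$ is stationary, and $D_{-S}$ is determined by the input up to time $-S$. Let $-G_j$ be the last event of $P_j$ before time $0$. Given the $P_j$, the number $|D_0|$ is Poisson with the finite mean

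$$\nu(A\times\{0\})+\sum_{j=1}^nG_j\,\nu(A\times\{j\}).$$

So $D_0$ is finite and $\operatorname{pr}(D_0=\emptyset)>0$. The proof of Theorem 1 now applies as it stands. □

## 5. DISCUSSION

The two properties on which the original proof builds its limit were not needed, and what they supplied now follows from the argument. First, funnelling ensured that going further back cannot change the answer. By Lemma 2, any successful run returns the eventual value of $X_0^{\emptyset,T}$ as $T\to\infty$, so all successful runs agree.

Secondly, convergence of the target chain becomes a corollary. For every $x\in\mathcal X$ and deterministic $T$, Lemma 2 and Theorem 1 give

$$\sup_B|\operatorname{pr}(X_0^{x,T}\in B)-\pi(B)|\le\operatorname{pr}(\tau+R_x\ge T),$$

and the right side tends to $0$ as $T\to\infty$.

Repulsion served only to justify the two acceptance thresholds. The same proof works for any measurable thresholds which bracket $a(x,u)$ for all admissible $x$ between $L$ and $U$, and which both equal $a(L,u)$ when $L=U$ is admissible. They may even differ from run to run.

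The argument does rely on the initial points dying whatever else happens. It therefore does not replace the theorem of Kendall & Møller (2000) on general ordered spaces. Nor does it give a useful bound on the running time, which can be prohibitive under strong repulsion.
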